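\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\tA{\mathcal{A}}
\def\tC{\mathcal{C}}
\def\tE{\mathcal{E}}
\def\tP{\mathcal{P}}
\def\tS{\mathcal{S}}
\def\tX{\mathcal{X}}
\def\tY{\mathcal{Y}}
\def\mM{\bm{M}}
\def\mD{\bm{D}}
\def\trueT{\Theta_{\mathrm{true}}}
\def\trueM{\bm{M}_{k,\mathrm{true}}}
\newcommand{\Fn}[1]{\lVert#1\rVert_F}
\newcommand{\Mn}[1]{\lVert#1\rVert_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MCR}{MCR}

\begin{document}

\begin{center}
\textbf{\Large A short proof of the convergence rates for tensor block models}

\vspace{2mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
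We consider least-squares estimation of a block-constant tensor observed under sub-Gaussian noise. Wang and Zeng (2019) bounded the mean squared error of this estimator and, by a separate argument, its misclassification rate. We derive both theorems at full strength from one exponential moment inequality. The inequality takes a few lines to prove, using the parallelogram law and the Gaussian integral. No covering argument or quoted concentration inequality is needed, and all constants are explicit.
\end{abstract}

\section{Introduction}

Multiway data, such as expression levels indexed by gene, tissue and donor, are often summarized by grouping the indices of each mode and reporting one mean for each combination of groups. The tensor block model (TBM) of Wang and Zeng~\cite{WZ} gives this practice a statistical basis. Suppose that mode $k$ has $d_k$ indices in $R_k$ groups, and that the noise level is $\sigma$. The main theorem of~\cite{WZ} says that least squares has total squared error $O(\sigma^2(\prod_k R_k+\sum_k d_k\log R_k))$. A second theorem, with a much longer proof, says that least squares also recovers the groups.

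This paper gives one short argument for both results. We reflect the true mean through the data. The parallelogram law bounds the estimation error in terms of the distance from the reflected point to the model. After exponentiation, the bound becomes a Gaussian integral over the model whose exponent is \emph{linear} in the noise, so the definition of sub-Gaussianity applies directly. The main theorem is then Markov's inequality. The second theorem follows from the same tail bound, because a wrong clustering forces a large estimation error.

{\bf Related work.} The earlier proofs of the least-squares rate that we know bound the error by a supremum of normalized inner products with the noise. They then control this supremum by a separate concentration result. For matrices, see Gao, Lu and Zhou~\cite{GLZ}, the streamlined account in~\cite[Section~2.2]{GM}, and Klopp et al.~\cite[Lemma~11]{KLTZ}. Wang and Zeng take a union bound over pairs of partitions and quote a maximal inequality that is proved with nets~\cite[Theorem~1.19]{RH}. The shortest proof we can assemble from the literature replaces the nets by the bound of Hsu, Kakade and Zhang~\cite{HKZ} for quadratic forms. Section~\ref{sec:theory} compares that proof with ours. The general theory of Belitser and Nurushev~\cite{BN} takes a bound on the projected noise as its hypothesis.

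The devices we use are known. Linearizing a square by a Gaussian integral is the method of mixtures~\cite{PKL}. It also drives the proof in~\cite{HKZ}, which is the closest precedent for our computation. Our reflection inequality is a geometric form of the ``offset'' basic inequality associated with Liang, Rakhlin and Sridharan~\cite{LRS}. The passage from estimation error to clustering error adapts the usual separation argument for $k$-means~\cite[Lemma~5.3]{LR}, which has been applied to spectral tensor clustering in~\cite{LRYZ,VL}. Our contribution is to combine these devices so that neither the supremum nor a bound on the projected noise is needed, and to recover the stated clustering bound of~\cite{WZ} with no second probabilistic analysis. Our proofs invoke no result from these papers.

\section{Preliminaries}

We regard $\mathbb{R}^{d_1\times\cdots\times d_K}$ as a Euclidean space, with the entrywise inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\Fn{\cdot}$. We write $\Mn{\cdot}$ for the largest absolute entry, and set $[n]=\{1,\ldots,n\}$, $d=\prod_k d_k$ and $R=\prod_k R_k$. Fixing the $k$th index of a tensor gives a mode-$k$ slice.

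A clustering of mode $k$ is an onto map $\mM_k\colon[d_k]\to[R_k]$; it carries the same information as a membership matrix in~\cite{WZ}. A collection $\mM=(\mM_1,\ldots,\mM_K)$ cuts the index set into $R$ blocks, each a product of one cluster from every mode. The tensors that are constant on these blocks form a linear subspace $V_{\mM}$ of dimension $R$. There are at most $\prod_k R_k^{d_k}$ collections $\mM$.

We need one formula from calculus. For a subspace $V$ of dimension $R$, a tensor $\tA$ and a number $a>0$,
\begin{equation}\label{eq:gauss}
\int_V e^{-a\Fn{\Theta-\tA}^2}\,\mathrm{d}\Theta=(\pi/a)^{R/2}\,e^{-a\dist(\tA,V)^2},
\end{equation}
where $\mathrm{d}\Theta$ is Lebesgue measure in orthonormal coordinates on $V$. This is Pythagoras' theorem together with $\int_{\mathbb{R}}e^{-ax^2}\mathrm{d}x=\sqrt{\pi/a}$.

\section{Tensor block model}

The setting is that of~\cite{WZ}. One observes
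\begin{equation}\label{eq:model}
\tY=\trueT+\tE,\qquad \trueT\in\tP:=\bigcup_{\mM}V_{\mM}.
\end{equation}
The true clusterings are denoted by $\trueM$. The value of $\trueT$ on the true block $(r_1,\ldots,r_K)$ is $c_{r_1,\ldots,r_K}$, and these values form the core tensor $\tC$. The entries of $\tE$ are independent, and each entry $\xi$ satisfies $\mathbb{E}e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb{R}$, where $\sigma>0$. Multiplying over the entries gives
\begin{equation}\label{eq:noise}
\mathbb{E}e^{\langle\tE,\tA\rangle}\le e^{\sigma^2\Fn{\tA}^2/2}\quad\text{for every fixed tensor }\tA.
\end{equation}

The least-squares estimator $\hat\Theta$ minimizes $\Fn{\tY-\Theta}$ over $\tP$, with ties broken by any measurable rule. For the clustering theorem, Wang and Zeng restrict both the truth and the minimization to $\tP(\tau)$, the subclass in which every mode-$k$ cluster has at least $\tau d_k$ members, for every $k$. Here $\tau\in(0,1]$. In both versions,
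\begin{equation}\label{eq:estimate}
\hat\Theta\in\tP\quad\text{and}\quad\Fn{\tY-\hat\Theta}\le\Fn{\tY-\trueT}=\Fn{\tE}.
\end{equation}
We use only~\eqref{eq:noise} about the noise and only~\eqref{eq:estimate} about the estimator.

\section{Statistical convergence}\label{sec:theory}

Both theorems come from the following inequality. All proofs are in Appendix~\ref{sec:proofs}.

\begin{prop}[Exponential moment of the error]\label{prop:moment}
Under model~\eqref{eq:model},
\[
\mathbb{E}\exp\left(\frac{\Fn{\hat\Theta-\trueT}^2}{16\sigma^2}\right)\le 2^{R/2}\prod_k R_k^{d_k}.
\]
\end{prop}

The first consequence is the main theorem of Wang and Zeng~\cite[Theorem~1]{WZ}. It concerns the mean squared error $\MSE(\trueT,\hat\Theta)=\Fn{\hat\Theta-\trueT}^2/d$.

\begin{theorem}[Convergence rate of MSE]\label{thm:mse}
Fix any $C_2>0$ and put $C_1=16(1+C_2)$. For every $\trueT\in\tP$ and every noise distribution satisfying~\eqref{eq:noise},
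\[
\MSE(\trueT,\hat\Theta)\le\frac{C_1\sigma^2}{\prod_k d_k}\left(\prod_k R_k+\sum_k d_k\log R_k\right)
\]
with probability at least $1-\exp\{-C_2(\prod_k R_k+\sum_k d_k\log R_k)\}$.
\end{theorem}

The two terms of the rate can be read off Proposition~\ref{prop:moment}. Each unknown block mean costs a factor $\sqrt2$, and each unknown label in mode $k$ costs a factor $R_k$.

We turn to clustering. Let $\hat{\mM}=(\hat{\mM}_1,\ldots,\hat{\mM}_K)$ be the fitted clusterings, so that $\hat\Theta\in V_{\hat{\mM}}$. A mode with one cluster has nothing to misclassify, so we consider modes with $R_k\ge2$. The $R_k\times R_k$ confusion matrix $\mD^{(k)}$ and the misclassification rate are defined by
\begin{gather*}
D^{(k)}_{a,r}=\frac{1}{d_k}\,\#\{i\in[d_k]\colon \trueM(i)=a,\ \hat{\mM}_k(i)=r\},\\
\MCR(\trueM,\hat{\mM}_k)=\max_{r,\ a\ne a'}\min\{D^{(k)}_{a,r},D^{(k)}_{a',r}\}.
\end{gather*}
Exchanging the two arguments of MCR transposes $\mD^{(k)}$. Both orders occur in~\cite{WZ}, and we cover both. The gap between clusters is $\delta_{\min}=\min_{k\colon R_k\ge2}\delta^{(k)}$, where
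\[
\delta^{(k)}=\min_{r_k\ne r_k'}\ \max_{(r_j)_{j\ne k}}\ (c_{r_1,\ldots,r_k,\ldots,r_K}-c_{r_1,\ldots,r_k',\ldots,r_K})^2.
\]

\begin{theorem}[Convergence rate of MCR]\label{thm:mcr}
Suppose that $\tC\ne0$ and that every true cluster contains at least a fraction $\tau$ of its mode. For every mode $k$ with $R_k\ge2$ and every $\varepsilon\in[0,1]$,
\begin{equation}\label{eq:mcr}
\mathbb{P}\left(\MCR(\hat{\mM}_k,\trueM)\ge\varepsilon\right)\le 2^{1+\sum_j d_j}\exp\left(-\frac{\varepsilon^2\delta_{\min}^2\tau^{3K-2}\prod_j d_j}{512\,\sigma^2\Mn{\tC}^2}\right).
\end{equation}
The same bound holds for $\MCR(\trueM,\hat{\mM}_k)$.
\end{theorem}

This is~\cite[Theorem~2]{WZ}, including the constant $1/512$ given in its proof. That proof follows the profile-likelihood approach; compare~\cite{FP}. It introduces a profiled objective and its population version, and bounds the loss in the population version by a Taylor expansion. It then compares the two uniformly over partitions, using a Lipschitz estimate and Hoeffding's inequality. Here one deterministic lemma replaces these steps. The lemma also yields the bound~\eqref{eq:strong} below, which does not involve $\Mn{\tC}$.

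For Theorem~\ref{thm:mse}, the shortest earlier route known to us is as follows. One divides the basic inequality by $\Fn{\hat\Theta-\trueT}$ and enlarges each $V_{\mM}$ to a subspace that contains $\trueT$. The error is then at most twice the norm of the projection of $\tE$ onto one of these larger subspaces. A tail bound for each projection~\cite{HKZ} and a union bound finish the proof. The tail bound has its own proof, by Gaussian averaging and the chi-square moment generating function. We apply the Gaussian averaging directly to the model, so our whole proof is about as long as the proof of that one ingredient. Table~\ref{tab:compare} lists what each route requires.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{l|ll}
Proof & Intermediate quantity & Concentration result needed\\
\hline
Wang and Zeng~\cite{WZ} & supremum over normalized differences & maximal inequality, via nets\\
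Shortest earlier route & noise projected on enlarged subspaces & quadratic-form tail bound~\cite{HKZ}\\
This paper & the point $2\tY-\trueT$ & none beyond~\eqref{eq:noise} and Markov\\
\hline
\end{tabular}
\caption{Ingredients in three proofs of Theorem~\ref{thm:mse}.}\label{tab:compare}
\end{table}

\section{Conclusion}

The estimation and clustering guarantees of Wang and Zeng both follow from one exponential moment of the error. Since only~\eqref{eq:noise} and~\eqref{eq:estimate} are used, the results also hold for dependent noise satisfying~\eqref{eq:noise}, and for any estimator in $\tP$ that fits the data at least as well as the truth. Finer questions are outside the scope of this argument; see~\cite{HLWZ} for exact clustering thresholds and~\cite{ZZ} for sparse Bernoulli tensors.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:moment}}

\begin{proof}
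Dividing all tensors by $4\sigma$, we may assume that $\sigma=1/4$. Let $\tX=\tY+\tE=\trueT+2\tE$ be the reflection of $\trueT$ through $\tY$. By the parallelogram law and~\eqref{eq:estimate},
\[
\Fn{\hat\Theta-\trueT}^2+\Fn{\hat\Theta-\tX}^2=2\Fn{\hat\Theta-\tY}^2+2\Fn{\tE}^2\le4\Fn{\tE}^2.
\]
Since $\hat\Theta$ lies in some $V_{\mM}$, this inequality and~\eqref{eq:gauss} with $a=1$ give
\[
e^{\Fn{\hat\Theta-\trueT}^2}\le\sum_{\mM}e^{4\Fn{\tE}^2-\dist(\tX,V_{\mM})^2}
=\pi^{-R/2}\sum_{\mM}\int_{V_{\mM}}e^{4\Fn{\tE}^2-\Fn{\Theta-\tX}^2}\,\mathrm{d}\Theta.
\]
The last exponent equals $4\langle\tE,\Theta-\trueT\rangle-\Fn{\Theta-\trueT}^2$. We take expectations under the integral by Tonelli's theorem, apply~\eqref{eq:noise} with $\tA=4(\Theta-\trueT)$, and use~\eqref{eq:gauss} with $a=1/2$:
\[
\mathbb{E}e^{\Fn{\hat\Theta-\trueT}^2}\le\pi^{-R/2}\sum_{\mM}\int_{V_{\mM}}e^{-\Fn{\Theta-\trueT}^2/2}\,\mathrm{d}\Theta\le2^{R/2}\prod_k R_k^{d_k}.\qedhere
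\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}

\begin{proof}
By Proposition~\ref{prop:moment} and Markov's inequality, for every $t\ge0$,
\begin{equation}\label{eq:tail}
\mathbb{P}\left(\Fn{\hat\Theta-\trueT}^2\ge t\right)\le2^{R/2}\Big(\prod_k R_k^{d_k}\Big)e^{-t/(16\sigma^2)}.
\end{equation}
The factor in front of the exponential is at most $e^H$, where $H=R+\sum_k d_k\log R_k$. Take $t=16(1+C_2)\sigma^2H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mcr}}

We first show that a clustering error forces an estimation error.

\begin{lemma}\label{lem:gap}
Under the assumptions of Theorem~\ref{thm:mcr}, suppose that two entries in one row, or in one column, of $\mD^{(k)}$ are both at least $\varepsilon$. Then
\[
\Fn{\hat\Theta-\trueT}^2\ge\tfrac14\min\{\varepsilon,\tau\}\,\tau^{K-1}\delta_{\min}\,d.
\]
\end{lemma}

\begin{proof}
Let $\tS_a$ be the mode-$k$ slice of $\trueT$ shared by the indices in true cluster $a$. Let $\hat{\tS}_r$ be the mode-$k$ slice of $\hat\Theta$ shared by the indices in fitted cluster $r$. Then
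\[
\Fn{\hat\Theta-\trueT}^2=d_k\sum_{a,r}D^{(k)}_{a,r}\,\Fn{\tS_a-\hat{\tS}_r}^2.
\]
For $a\ne a'$, the slices $\tS_a$ and $\tS_{a'}$ differ by at least $\sqrt{\delta_{\min}}$ throughout some product of true clusters of the other modes. That product has at least $\tau^{K-1}d/d_k$ entries. Hence $\Fn{\tS_a-\tS_{a'}}\ge\gamma$, where $\gamma=(\tau^{K-1}\delta_{\min}d/d_k)^{1/2}$.

Call the cell $(a,r)$ \emph{near} if $\Fn{\tS_a-\hat{\tS}_r}<\gamma/2$, and \emph{far} otherwise. It suffices to show that the entries of $\mD^{(k)}$ in far cells sum to at least $\min\{\varepsilon,\tau\}$. If some row has no near cell, this holds because that row sums to at least $\tau$. Suppose instead that every row has a near cell. By the triangle inequality each column has at most one. The matrix is square, so each row and each column has exactly one. Therefore one of the two entries in the hypothesis lies in a far cell, and it contributes at least $\varepsilon$.
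\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcr}]
Let $p=\mathbb{P}(\MCR\ge\varepsilon)$, with the arguments of MCR in either order. Lemma~\ref{lem:gap} and~\eqref{eq:tail} give
\begin{equation}\label{eq:strong}
p\le2^{R/2}\Big(\prod_j R_j^{d_j}\Big)\exp\left(-\frac{\min\{\varepsilon,\tau\}\,\tau^{K-1}\delta_{\min}\,d}{64\sigma^2}\right).
\end{equation}
It remains to weaken this to the form~\eqref{eq:mcr}. Since $p\le1$, $R_j^{1/R}\le R^{1/R}\le2$ and $\min\{\varepsilon,\tau\}\ge\varepsilon^2\tau$,
\[
p\le p^{1/R}\le2^{1+\sum_j d_j}\exp\left(-\frac{\varepsilon^2\tau^K\delta_{\min}\,d}{64R\sigma^2}\right).
\]
This implies~\eqref{eq:mcr} once we check that
\begin{equation}\label{eq:check}
R\,\tau^{2K-2}\delta_{\min}\le8\Mn{\tC}^2.
\end{equation}
If $K\ge2$, then $R\tau^{2K-2}\le\prod_j(R_j\tau)\le1$ and $\delta_{\min}\le4\Mn{\tC}^2$, so~\eqref{eq:check} holds. If $K=1$, the core consists of $R\ge2$ numbers in $[-\Mn{\tC},\Mn{\tC}]$ that are at least $\sqrt{\delta_{\min}}$ apart. Then $(R-1)^2\delta_{\min}\le4\Mn{\tC}^2$, and~\eqref{eq:check} follows from $R\le2(R-1)^2$.
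\end{proof}

\begin{thebibliography}{99}

\bibitem{WZ} M.~Wang and Y.~Zeng. Multiway clustering via tensor block models. arXiv:1906.03807, 2019.

\bibitem{GLZ} C.~Gao, Y.~Lu, and H.~H.~Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43(6):2624--2652, 2015.

\bibitem{GM} C.~Gao and Z.~Ma. Minimax rates in network analysis: graphon estimation, community detection and hypothesis testing. arXiv:1811.06055, 2018.

\bibitem{KLTZ} O.~Klopp, Y.~Lu, A.~B.~Tsybakov, and H.~H.~Zhou. Structured matrix estimation and completion. arXiv:1707.02090, 2017.

\bibitem{RH} P.~Rigollet and J.-C.~H\"utter. High-dimensional statistics. Lecture notes, arXiv:2310.19244, 2023. Earlier version: MIT course 18.S997, 2015.

\bibitem{HKZ} D.~Hsu, S.~M.~Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012. arXiv:1110.2842.

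\bibitem{BN} E.~Belitser and N.~Nurushev. General framework for projection structures. arXiv:1904.01003, 2019.

\bibitem{PKL} V.~H.~de~la~Pe\~na, M.~J.~Klass, and T.~L.~Lai. Pseudo-maximization and self-normalized processes. \emph{Probability Surveys}, 4:172--192, 2007.

\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43(1):215--237, 2015.

\bibitem{LRYZ} Y.~Luo, G.~Raskutti, M.~Yuan, and A.~R.~Zhang. A sharp blockwise tensor perturbation bound for orthogonal iteration. arXiv:2008.02437, 2020.

\bibitem{VL} I.~V\"alimaa and L.~Leskel\"a. Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820, 2025.

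\bibitem{FP} C.~J.~Flynn and P.~O.~Perry. Profile likelihood biclustering. arXiv:1206.6927, 2012.

\bibitem{HLWZ} R.~Han, Y.~Luo, M.~Wang, and A.~R.~Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. \emph{Journal of the Royal Statistical Society, Series B}, 84(5):1666--1698, 2022.

\bibitem{ZZ} Z.~Zhou and Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

\end{thebibliography}

\end{document}
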